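# Online Hard Thresholding Without Function Values: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Sun (2026) proved that overparameterized online hard thresholding reaches the optimal statistical rate for sparse linear regression and low-rank matrix sensing, whatever the restricted condition number. We give one short proof for both problems. It tracks the estimation error directly and uses two inequalities, one for the thresholding step and one for the gradient step. The second follows from a four-term polarization identity, which needs curvature only at sparsity $2s$, although three different supports are involved. No descent lemma, relative concavity or integral estimate is needed, and the only external result is the Eckart–Young theorem. Under the original assumptions, we obtain a bound that implies the original ones with their stated constants.

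## 1 Introduction

High-dimensional regression is often tractable only because the coefficient is a sparse vector or a low-rank matrix. When observations arrive one at a time, an estimator should exploit this structure and also be cheap to refresh. For this purpose, Yang and Sun (2026) proposed online hard thresholding (OHT). In round $t$, it takes $K$ steps

$$
\Theta\leftarrow\Pi_{\mathcal C_s}\big(\Theta-\eta\nabla\mathcal L_t(\Theta)\big),
$$

where $\mathcal L_t$ is the squared loss on the data seen so far and $\Pi_{\mathcal C_s}$ keeps the $s$ largest entries or singular values. Their main theorem applies when $s$ is sufficiently large relative to the true sparsity $s^*$. It bounds the mean squared error by a geometrically decaying term plus a term of order $s/t$.

Their proof works with values of the loss and has four components.

1. **Relative concavity.** A constant computed by Liu and Barber (2020) is imported, and a telescoping argument bounds a weighted sum of losses.
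2. **Descent.** A descent lemma, treated separately for vectors and matrices, transfers this bound to the last iterate.
3. **Change of metric.** The loss is converted into estimation error, so that rounds can be chained.
4. **Accumulated noise.** The resulting sum is estimated by a case distinction, an integral comparison and integration by parts.

The theorem itself concerns only the estimation error, which suggests a question:

> *Can this error be tracked directly, under the same assumptions and with no loss in the constants?*

We show that it can. Every step of OHT satisfies

$$
\text{new error}\ \le\ \rho\cdot\text{old error}+(1-\rho)\cdot\text{noise level},\qquad \rho<1,
$$

and the theorem follows by summing a geometric series. The resulting bound is also stronger. In terms of the contraction factor $\delta$ of Yang and Sun, the transient improves from $\delta^{t+1}$ to $\delta^{2t}$, and the statistical term no longer depends on $\delta$.

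### 1.1 Related Work

Tracking the error of iterative hard thresholding on a union of supports goes back to Blumensath and Davies (2009). Jain, Tewari and Kar (2014) showed that a larger projection set accommodates arbitrary condition numbers. Liu and Barber (2020) sharpened their analysis through relative concavity.

The argument closest to ours is that of Shen and Li (2018), who found the sharp expansion factor of hard thresholding for vectors; see also Zhao and Luo (2023). The vector case of Lemma 1 below is due to Shen and Li, and our proof uses their extremal point and their counting step. We combine these with the Eckart–Young theorem so that the same lines cover matrices. Matrix bounds with larger factors appear in Li et al. (2016) and Foucart and Subramanian (2019).

The convergence theorem of Shen and Li for iterative hard thresholding assumes restricted isometry of order $2s+s^*$, whereas Yang and Sun assume curvature only at order $2s$. Results at order $2s$ such as that of Xie (2023) require a small isometry constant. Lemma 2 closes this gap. It is a variant of the usual polarization argument, and we do not know of an earlier appearance.

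### 1.2 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_{\mathrm F}$ and $\|A\|_{\mathrm{op}}$ for the Frobenius and spectral norms. The singular values of $A$ are $\tau_1(A)\ge\tau_2(A)\ge\cdots$, and $\operatorname{col}(A)$ is its column space. All projectors are orthogonal and act by left multiplication.

## 2 Why a Direct Argument Works

### 2.1 Problem Setup

We identify a vector with the corresponding diagonal matrix. Cardinality then becomes rank, the $\ell_2$ and $\ell_\infty$ norms become $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$, and hard thresholding becomes truncation of a singular value decomposition (SVD).

Accordingly, let $\mathbb V$ be either the space of diagonal $d\times d$ matrices or all of $\mathbb R^{d_1\times d_2}$. In both cases, the projector onto a sum of column spaces of elements of $\mathbb V$ maps $\mathbb V$ into itself. Let $\mathcal C_s=\{\Theta\in\mathbb V:\operatorname{rank}\Theta\le s\}$, and let $\Pi_{\mathcal C_s}:\mathbb V\to\mathcal C_s$ be hard thresholding, with any measurable rule for ties.

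The data satisfy $Y_i=\langle X_i,\Theta^*\rangle+\epsilon_i$, where $X_i,\Theta^*\in\mathbb V$ and $\operatorname{rank}\Theta^*=s^*$. An initial batch has $t_0\ge1$ observations, and each round adds one. With $\mathcal I_t$ indexing the $t+t_0$ observations available in round $t$, put

$$
\mathcal L_t(\Theta)=\frac1{2(t+t_0)}\sum_{i\in\mathcal I_t}\big(Y_i-\langle X_i,\Theta\rangle\big)^2 .
$$

As in the analysis of Yang and Sun, OHT starts from a point $\Theta_0\in\mathcal C_s$. For $t\ge1$ and $0\le k<K$, it sets

$$
\Theta_{t,0}=\Theta_{t-1},\qquad
\Theta_{t,k+1}=\Pi_{\mathcal C_s}\big(\Theta_{t,k}-\eta\nabla\mathcal L_t(\Theta_{t,k})\big),\qquad
\Theta_t=\Theta_{t,K}.
$$

In particular, $\Theta_{t+1,0}=\Theta_t$. Define self-adjoint operators $H_t,M_t$ on $\mathbb V$ and a noise term $\xi_t$ by

$$
H_tU=\frac1{t+t_0}\sum_{i\in\mathcal I_t}\langle X_i,U\rangle X_i,\qquad
M_t=I-\eta H_t,\qquad
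\xi_t=\frac1{t+t_0}\sum_{i\in\mathcal I_t}\epsilon_iX_i .
$$

A gradient step then acts on the error by

$$
\Theta-\eta\nabla\mathcal L_t(\Theta)-\Theta^*=M_t(\Theta-\Theta^*)+\eta\xi_t. \tag{1}
$$

### 2.2 Handling Three Supports Two at a Time

A direct analysis must bound $\langle V,M_tU\rangle$, where $U$ lives on the old and true supports and $V$ lives on the new and true supports. Ordinary polarization evaluates the quadratic form $Q(W)=\langle W,M_tW\rangle$ at $U\pm V$. These involve all three supports, so curvature at order $2s$ does not apply to them.

Instead, write $U=U_1+U_2$ and $V=V_1+V_2$, with the first parts on the true support and the second parts off it. Expanding the right-hand side shows that

$$
2\langle V,M_tU\rangle=Q(U_1+V_2)+Q(U_2+V_1)-Q(U_1-V_1)-Q(U_2-V_2). \tag{2}
$$

Each argument of $Q$ now involves at most two supports. Moreover, the first two arguments are orthogonal sums, so no constant is lost.

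## 3 Global Convergence Analysis

The following are the assumptions of Yang and Sun (2026, Section 3), written once for both problems.

**Assumption 1 (Curvature).** There are constants $0<\alpha\le L$ such that, for all $t\ge1$ and $\Theta,\Theta'\in\mathcal C_s$,

$$
\frac\alpha2\|\Theta'-\Theta\|_{\mathrm F}^2\le
\mathcal L_t(\Theta')-\mathcal L_t(\Theta)-\langle\nabla\mathcal L_t(\Theta),\Theta'-\Theta\rangle
\le\frac L2\|\Theta'-\Theta\|_{\mathrm F}^2 .
$$

**Assumption 2 (Noise).** For all $t\ge1$, $\ \mathbb E\|\xi_t\|_{\mathrm{op}}^2\le\bar\sigma^2/(t+t_0)$.

Here $\bar\sigma$ is their $\sigma_x$ for vectors and their $\sigma_X$ for matrices. We do not need their independence and mean-zero conditions.

Throughout, we impose their parameter conditions $0<\eta\le1/L$ and $s>s^*/(\eta^2\alpha^2)$, and we abbreviate

$$
a=\eta\alpha,\qquad r=\sqrt{s^*/s},\qquad \nu=\frac{r+\sqrt{r^2+4}}2,\qquad \rho=\nu(1-a).
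$$

Thus $0\le r<a\le1$, $\ \nu-1/\nu=r$, and $1\le\nu^2\le(3+\sqrt5)/2<8/3$.

The first lemma says that thresholding enlarges the error by at most the factor $\nu$.

**Lemma 1 (Thresholding Step).** *Let $Z\in\mathbb V$ and $\Phi=\Pi_{\mathcal C_s}(Z)$, and let $P$ be the projector onto $\operatorname{col}(\Phi)+\operatorname{col}(\Theta^*)$. Then*

$$
\|\Phi-\Theta^*\|_{\mathrm F}\le\nu\,\|P(Z-\Theta^*)\|_{\mathrm F}.
$$

The second says that, seen through the same projector, a noiseless gradient step shrinks the error by the factor $1-a$.

**Lemma 2 (Gradient Step).** *Under Assumption 1, let $\Theta,\Phi\in\mathcal C_s$, and let $P$ be the projector onto $\operatorname{col}(\Phi)+\operatorname{col}(\Theta^*)$. Then, for $t\ge1$,*

$$
\|PM_t(\Theta-\Theta^*)\|_{\mathrm F}\le(1-a)\|\Theta-\Theta^*\|_{\mathrm F}.
$$

Overparameterization makes the product $\rho$ of these two factors smaller than one.

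**Lemma 3 (One Round).** *Under Assumption 1, we have $\rho<1$. For all $t,K\ge1$,*

$$
\|\Theta_t-\Theta^*\|_{\mathrm F}\le\rho^K\|\Theta_{t-1}-\Theta^*\|_{\mathrm F}+(1-\rho^K)\,w_t,
\qquad w_t:=\frac{\sqrt{8s}}\alpha\|\xi_t\|_{\mathrm{op}}.
$$

In our notation, the contraction factor and iteration threshold of Yang and Sun are

$$
\delta=\frac{2(1-r)}a\Big(\frac{1-a}{1-r}\Big)^K,\qquad
K_0=\frac{\log\{2(1-r)/a\}}{\log\{(1-r)/(1-a)\}}.
$$

The condition $K\ge K_0$ says exactly that $\delta\le1$. If $a=1$, then $\delta=0$ and every $K\ge1$ is allowed.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and run OHT with $0<\eta\le1/L$, $s>s^*/(\eta^2\alpha^2)$ and a positive integer $K\ge K_0$. Then, for all $t\ge1$,*

$$
\mathbb E\|\Theta_{t+1,0}-\Theta^*\|_{\mathrm F}^2\le
\delta^{2t}\,\mathbb E\|\Theta_0-\Theta^*\|_{\mathrm F}^2+\frac{63\,s\bar\sigma^2}{\alpha^2(t+t_0+2)}. \tag{3}
$$

*In particular, if $0<\delta<1$ and*

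$$
t\ge\frac{\log\{\mathbb E\|\Theta_0-\Theta^*\|_{\mathrm F}^2/(s^*\bar\sigma^2)\}+\log(t+t_0)}{2\log(1/\delta)}, \tag{4}
$$

*then the mean squared error is at most $(1+63/\alpha^2)\,s\bar\sigma^2/(t+t_0)$.*

The last assertion is the statistical rate stated by Yang and Sun. To recover their explicit bounds, observe that for $0<\delta<1$ and $t\ge1$,

$$
\delta^{2t}\le\delta^{t+1},\qquad 63<24e\le\frac{24}{\delta\log(1/\delta)}.
$$

Hence (3) gives

$$
\mathbb E\|\Theta_{t+1,0}-\Theta^*\|_{\mathrm F}^2\le
\delta^{t+1}\,\mathbb E\|\Theta_0-\Theta^*\|_{\mathrm F}^2+\frac{8s\bar\sigma^2}{\alpha^2\log(1/\delta)}\cdot\frac3{\delta(t+2+t_0)}. \tag{5}
$$

The exponent $t+1$ is obtained here although only $t$ rounds have been run. No extra round on the initial batch is required.

### 3.1 Online Sparse Linear Regression

Take $\mathbb V$ to be the diagonal matrices. Enlarging the right-hand side of (5) gives the main theorem of Yang and Sun (2026, Section 3.1):

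$$
\mathbb E\|\Theta_{t+1,0}-\Theta^*\|_2^2\le\delta^{t+1}\mathbb E\|\Theta_0-\Theta^*\|_2^2
+\frac{8s\sigma_x^2}{\alpha^2\log(1/\delta)}
\left(\frac{\delta^{t-1}}{t_0+1}+\frac3{\delta(t+1+t_0)}+\frac{\delta^{(t+1)/2-1}}{t_0+1}\right).
$$

### 3.2 Online Low-Rank Matrix Sensing

Take $\mathbb V=\mathbb R^{d_1\times d_2}$. Adding two nonnegative terms to (5) gives the theorem of their Section 3.2, which is stated for a fixed $\Theta_0$:

$$
\mathbb E\|\Theta_{t+1,0}-\Theta^*\|_{\mathrm F}^2\le\delta^{t+1}\|\Theta_0-\Theta^*\|_{\mathrm F}^2
+\frac{8s\sigma_X^2}{\alpha^2\log(1/\delta)}
\left(\frac{\delta^{t}}{t_0+1}+\frac3{\delta(t+2+t_0)}+\frac{\delta^{t/2}}{t_0+1}\right).
$$

## 4 Conclusions

OHT converges because each gradient step shrinks the error by more than the subsequent thresholding can enlarge it. The error is always measured from the fixed point $\Theta^*$, so the change of loss between rounds needs no separate treatment. Lemma 3 holds for every $K\ge1$, and the threshold $K_0$ serves only to put the final bound in the form (3). The argument uses the quadratic loss through (1) and (2). This is the setting of the original theorem, but the descent lemma of Yang and Sun is stated for more general losses, about which we make no claim.

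## Appendix A: Proofs for Section 3

We use the theorem of Eckart and Young (1936) in the following form: if $\operatorname{rank}B\le m$, then $\|A-B\|_{\mathrm F}^2\ge\sum_{i>m}\tau_i(A)^2$.

### A.1 Proof of Lemma 1

Put $D=\Phi-\Theta^*$ and $R=P(Z-\Phi)$, so that $P(Z-\Theta^*)=D+R$. If $R=0$, as always happens when $s^*=0$, the claim follows from $\nu\ge1$. Otherwise, set $\lambda=\nu^2/(\nu^2-1)>1$, so that $\lambda(\lambda-1)=1/r^2=s/s^*$.

Since $\Phi$ is a truncated SVD of $Z$ and $P\Phi=\Phi$, we have $\Phi^\top R=0$ and $R\Phi^\top=0$. The nonzero singular values of $\Phi+\lambda R$ are therefore those of $\lambda R$ together with the $s$ nonzero singular values of $\Phi$. Each of the latter is at least $\|Z-\Phi\|_{\mathrm{op}}\ge\|R\|_{\mathrm{op}}$.

Delete the $s^*$ largest values from this list, and suppose that $j\le s^*$ of them come from $\lambda R$. Then $s-s^*+j\ge js/s^*$ singular values of $\Phi$ remain. By the Eckart–Young theorem with $A=\Phi+\lambda R$ and $B=\Theta^*$,

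$$
\|D+\lambda R\|_{\mathrm F}^2\ge\frac s{s^*}\,j\,\|R\|_{\mathrm{op}}^2+\lambda^2\sum_{i>j}\tau_i(R)^2\ge\lambda(\lambda-1)\|R\|_{\mathrm F}^2 .
$$

Expanding the squares now gives

$$
\lambda\|D+R\|_{\mathrm F}^2-(\lambda-1)\|D\|_{\mathrm F}^2=\|D+\lambda R\|_{\mathrm F}^2-\lambda(\lambda-1)\|R\|_{\mathrm F}^2\ge0 .
$$

This is the claim, because $\lambda/(\lambda-1)=\nu^2$. ∎

### A.2 Proof of Lemma 2

Every $W\in\mathcal C_{2s}$ can be written as $\Theta'-\Theta''$ with $\Theta',\Theta''\in\mathcal C_s$. For this pair, the middle expression in Assumption 1 equals $\frac12\langle W,H_tW\rangle$. Since $\eta L\le1$, it follows that

$$
0\le Q(W)\le(1-a)\|W\|_{\mathrm F}^2\qquad(W\in\mathcal C_{2s}). \tag{6}
$$

Let $U=\Theta-\Theta^*$. We may assume $PM_tU\ne0$ and choose $c>0$ so that $V=c\,PM_tU$ has the same Frobenius norm as $U$. With $P_*$ the projector onto $\operatorname{col}(\Theta^*)$, split $U$ and $V$ into

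$$
U_1=P_*U,\qquad U_2=(I-P_*)\Theta,\qquad V_1=P_*V,\qquad V_2=(P-P_*)V.
$$

All four parts lie in $\mathcal C_s$, because $P_*$, $\Theta$ and $P-P_*$ have rank at most $s$. Each of $U_1,V_1$ is orthogonal to each of $U_2,V_2$. Identity (2) and inequality (6) therefore give

$$
2\|U\|_{\mathrm F}\|PM_tU\|_{\mathrm F}=2\langle V,M_tU\rangle
\le(1-a)\big(\|U_1+V_2\|_{\mathrm F}^2+\|U_2+V_1\|_{\mathrm F}^2\big)=2(1-a)\|U\|_{\mathrm F}^2 .
$$

Divide by $2\|U\|_{\mathrm F}$. ∎

### A.3 Proof of Lemma 3

Apply Lemma 1 to $Z=\Theta_{t,k}-\eta\nabla\mathcal L_t(\Theta_{t,k})$, then use (1) and Lemma 2. The projector $P$ has rank at most $2s$, so $\|P\xi_t\|_{\mathrm F}\le\sqrt{2s}\,\|\xi_t\|_{\mathrm{op}}=\alpha w_t/2$. Hence

$$
\|\Theta_{t,k+1}-\Theta^*\|_{\mathrm F}\le\rho\,\|\Theta_{t,k}-\Theta^*\|_{\mathrm F}+\frac{\nu a}2\,w_t .
$$

Since $1/\nu=(\sqrt{r^2+4}-r)/2\ge1-r/2>1-a/2$, we have

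$$
1-\rho=\nu\,(1/\nu-1+a)>\nu a/2>0.
$$

Replace $\nu a/2$ by $1-\rho$ in the one-step bound and iterate it $K$ times. ∎

### A.4 Proof of Theorem 4

Let $\beta=\rho^K$. Since $1/\nu\ge1-r$,

$$
\beta\le\nu(1-a)\Big(\frac{1-a}{1-r}\Big)^{K-1}=\frac{\nu a}2\,\delta .
$$

As $\nu^2<8/3$, this gives $\beta^2\le\frac23\delta^2$. Together with $\delta\le1$ and $\beta\le\rho$, it also gives $2\beta+\beta\le\nu a+\nu(1-a)=\nu<5/3$, so $\beta<5/9$.

Let $p_i=(1-\beta)\beta^i$ for $i\ge0$. These weights sum to one and have mean $\sum_i ip_i=\beta/(1-\beta)<5/4$. Iterating Lemma 3 yields

$$
\|\Theta_t-\Theta^*\|_{\mathrm F}\le\beta^t\|\Theta_0-\Theta^*\|_{\mathrm F}+\sum_{i=0}^{t-1}p_iw_{t-i}.
$$

Square this using $(x+y)^2\le\frac32x^2+3y^2$ and the Cauchy–Schwarz inequality, and take expectations. With $n=t+t_0$, Assumption 2 and $\frac32\beta^{2t}\le\delta^{2t}$ give

$$
\mathbb E\|\Theta_t-\Theta^*\|_{\mathrm F}^2\le\delta^{2t}\,\mathbb E\|\Theta_0-\Theta^*\|_{\mathrm F}^2+\frac{24s\bar\sigma^2}{\alpha^2}\sum_{i=0}^{t-1}\frac{p_i}{n-i}.
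$$

In this sum $n-i\ge t_0+1\ge2$, so $\frac{n+2}{n-i}=1+\frac{i+2}{n-i}\le2+\frac i2$. The sum is therefore at most $(2+\frac58)/(n+2)$, and $24\,(2+\frac58)=63$. This proves (3).

Finally, under (4), the first term of (3) is at most $s^*\bar\sigma^2/(t+t_0)$, which gives the last assertion. ∎
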